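# Exact Level from One Simulated Linear Program, and the Cost of a Nearly Optimal Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of nearly most powerful tests of a composite null against a single alternative. We hide the observation among $n-1$ draws from the alternative, solve the sample version of the power maximization problem, and read off the decision at the observation. This randomized test has size at most $\alpha$ for every $n$ and every dominated null family, including unbounded continua.

For $d$-dimensional exponential families, its power is within $\epsilon$ of the optimum once $n$ is of order $dW/(\alpha\epsilon^2)$, up to a logarithm. Here $W$, assumed finite, is an upper quantile of the maximized likelihood ratio under the alternative. For $M$ arbitrary null distributions, the power loss is at most $\sqrt{M/n}$.

We also prove a worst-case lower bound. For $\alpha\le1/2$, fixed $\epsilon<1/12$ and large $M$, every black-box procedure with this accuracy needs $M^{2-24\epsilon}$ draws and density evaluations in total, even if it sees the data first and returns only one decision. Our test needs $O(M^2/\epsilon^2)$.

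## 1 Introduction

Suppose that a researcher observes a random element $Y$ and wants to test

$$\mathbf H_0:\ Y\text{ has density } f_\theta\text{ for some }\theta\in\Theta\qquad\text{vs.}\qquad \mathbf H_1:\ Y\text{ has density } g. \tag{1}$$

In the applications of Elliott, Müller, and Watson (2015), $\theta$ is a nuisance parameter and $g$ is a weighted average of alternatives. The set $\Theta$ is usually a continuum and is often unbounded. Common practice replaces it by a grid of $M$ points, approximates a least-favorable distribution on the grid, and checks the size of the resulting test by further simulation.

Aradillas Fernández, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025) give performance guarantees for a stochastic mirror descent version of this approach. Their test is nearly optimal with high probability. Its size bound applies to the grid only, and it includes a slack term and a term that varies from run to run. The routine takes on the order of $\ln(M)/(\alpha^2\epsilon^2)$ iterations, each of which evaluates $M$ densities at $M$ simulated points.

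Two questions remain. Can finitely many simulations deliver a nearly optimal test whose size is at most $\alpha$ on all of $\Theta$? And does the logarithmic iteration count mean that large nulls are cheap, at least when only one data set has to be tested? We give a positive answer to the first question, under the conditions below, and a negative worst-case answer to the second.

Our first result (Theorem 1) concerns the following test. Draw $n-1$ points from $g$ and place $Y$ among them at a random position. Solve the linear program that maximizes simulated power subject to importance sampling versions of the size constraints. Reject with the probability that the solution assigns to $Y$. For every $\Theta$ and every $n$, this test has size at most $\alpha$, and its power equals the expected value of the linear program. As with any Monte Carlo test, probabilities refer to the data and the draws jointly.

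Our second result (Theorem 2) bounds the power loss. For infinite $\Theta$, the number of draws is governed by the maximized likelihood ratio $\Gamma=\sup_\theta f_\theta/g$ and by the combinatorial entropy of the level sets of $f_\theta/g$. The test has almost no power when $\alpha n$ is much smaller than typical values of $\Gamma$. It is nearly optimal when $\alpha n$ exceeds them by a factor of order the entropy divided by $\epsilon^2$. This covers every null set in a Gaussian location model. For finite $\Theta$, the loss is at most $\sqrt{M/n}$ with no condition on the densities.

Our third result (Theorem 3) applies to every procedure that accesses the model by simulating from it and evaluating its densities. The procedure may look at the data first, adapt each query to earlier answers, and exceed the nominal level by a factor $1+\epsilon$. For $\alpha\le 1/2$, fixed $\epsilon<1/12$ and large $M$, it still needs $M^{2-24\epsilon}$ queries on some problem. The output is a single bit, so this cost does not come from having to report a least-favorable distribution or an entire test function.

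**Related Literature:** The linear programming view of (1) goes back to Krafft and Witting (1967). Chiburis (2008) and Moreira and Moreira (2013) solve discretized versions of the program. Elliott et al. (2015), Aradillas Fernández et al. (2025), and Ketz, McCloskey, and Scherer (2025) work with its dual. Aradillas Fernández (2026) retains exact conditional size in problems where conditionally similar best responses can be computed exactly. We use no such structure.

Treating the data as one more simulation draw is the idea behind Monte Carlo tests (Dwass, 1957). Dufour (2006) handles nuisance parameters by maximizing the Monte Carlo $p$-value of a given statistic. The closest antecedent of Theorem 1 is Harrison (2012), who shows that importance sampling $p$-values become valid when the weight of the observation is included. For symmetric solutions with values in $\{0,1\}$, the size claim in Theorem 1 follows from his Theorem 1. Our addition is to choose the rejection region jointly against all $\theta$ and to prove that this approaches the best attainable power.

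Similar constructions appear elsewhere. Kesselheim, Radke, Tönnis, and Vöcking (2014) decide on an item in online packing by solving a scaled program that includes it. Gibbs, Cherian, and Candès (2025) add a test point to the dual of a quantile regression, which resembles the program in our Section 5.

The closest lower bounds concern maximum matching in graphs (Behnezhad, Roghani, and Rubinstein, 2023, 2024; Azarmehr, Behnezhad, Roghani, and Rubinstein, 2025). We borrow their idea of hiding a sparse, layered structure among many decoys. Their problem and oracles differ from ours, and our proof does not use their theorems. To our knowledge, Theorems 2 and 3 are new.

**Outline:** Section 2 sets up the problem. Section 3 states the main results, and Section 4 applies them to Gaussian location models. Section 5 adds unbiasedness and similarity constraints, and Section 6 concludes. Appendix A contains the proofs.

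## 2 Notation and Statement of the Problem

### 2.1 The Hypothesis Testing Problem

Let $g$ and $f_\theta$, $\theta\in\Theta$, be finite-valued probability densities with respect to a $\sigma$-finite measure $\nu$ on $\mathcal Y$. Write $G$ and $F_\theta$ for the corresponding distributions. A test is a measurable map $\varphi:\mathcal Y\to[0,1]$. It has *level* $\alpha\in(0,1)$ if $\int\varphi f_\theta\,d\nu\le\alpha$ for all $\theta$. The best attainable power is

$$\bar v\equiv\sup\Big\{\int\varphi g\,d\nu:\ \varphi\text{ has level }\alpha\Big\}. \tag{2}$$

On the set $\{g>0\}$, define

$$r_\theta\equiv f_\theta/g,\qquad \Gamma\equiv\sup_{\theta\in\Theta}r_\theta .$$

For measurability, the power results assume that $\Theta$ has a countable subset $\Theta_0$ such that every $f_\theta$ is a pointwise limit of densities indexed by $\Theta_0$. This holds for countable families, for exponential families, and for densities that are continuous in a Euclidean parameter.

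Let $\mathcal C$ consist of the empty set and the sets $\{r_\theta>t\}$ with $\theta\in\Theta_0$ and $t\ge0$. Suprema over $\mathcal C$ below are unchanged if $t$ is restricted to be rational. For $Z_1,\dots,Z_m$ i.i.d. from $G$, define the entropy

$$H(m)\equiv\mathbb E\,\ln\#\big\{(\mathbf 1_C(Z_1),\dots,\mathbf 1_C(Z_m)):\ C\in\mathcal C\big\}.$$

### 2.2 Black-Box Procedures

To discuss lower bounds, take $\Theta=\{1,\dots,M\}$.

**Definition 1.** A *black-box procedure* is given $\alpha$, $\epsilon$, $M$, the sample space and the observation $Y$. It learns about the densities only through *calls*. A call either returns an independent draw from one of $F_1,\dots,F_M,G$, or evaluates one of $f_1,\dots,f_M,g$ at a point chosen by the procedure. The procedure may randomize, choose its calls adaptively, and compute without limit. It ends by accepting or rejecting.

The size and power of a procedure are those of the test $\varphi(y)=\Pr(\text{reject}\mid Y=y)$. The mirror descent test of Aradillas Fernández et al. (2025) is a black-box procedure, and so is the test below.

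## 3 Main Results

### 3.1 A Test with Exact Level

For points $z=(z_1,\dots,z_n)$ in $\{g>0\}$, the sample version of (2) is

$$\hat v(z)\equiv\max_{x\in[0,1]^n}\ \frac1n\sum_{i=1}^n x_i\qquad\text{s.t.}\qquad \frac1n\sum_{i=1}^n x_i\,r_\theta(z_i)\le\alpha\quad\text{for all }\theta\in\Theta. \tag{3}$$

A *solver* is a measurable map $z\mapsto x(z)$ whose values are feasible in (3).

**Algorithm 1.** Input: the observation $Y$, an integer $n\ge1$, and a solver.

1. If $g(Y)=0$, accept.
2. Draw $I$ uniformly from $\{1,\dots,n\}$. Set $Z_I=Y$, and draw the other $Z_i$ independently from $G$.
3. Compute $x(Z)$ and reject with probability $x_I(Z)$.

The solver is not told the position $I$. Let $\varphi_n(y)$ be the probability that the algorithm rejects when $Y=y$.

**Theorem 1.** *For every null family, every $n\ge1$ and every solver, the test $\varphi_n$ has level $\alpha$. Its power is $\mathbb E\big[n^{-1}\sum_i x_i(Z)\big]$, where $Z_1,\dots,Z_n$ are i.i.d. from $G$.*

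*Proof.* See Section A.1.

The constraints in (3) can be poor estimates of the true rejection rates, and the solver can overfit them. Neither affects validity. The Type I error at $\theta$ is exactly the expectation, under i.i.d. sampling from $G$, of the left side of the constraint for $\theta$.

**Remark 1.** Validity requires feasibility but not optimality. Take any candidate $x\in[0,1]^n$ and any upper bound $s$ on $\sup_\theta n^{-1}\sum_i x_ir_\theta(Z_i)$, both computed without using $I$. Then $x\min\{1,\alpha/s\}$ is feasible. For infinite $\Theta$, size control thus reduces to bounding one explicit function of $\theta$. That step can be expensive when $\theta$ has many dimensions. Our results for infinite $\Theta$ count draws and do not bound the running time of the solver.

### 3.2 Near Optimality

From now on the solver returns a maximizer of (3), for instance the one with smallest Euclidean norm. By Theorem 1, the power of the test is

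$$V_n\equiv\mathbb E\,\hat v(Z)\le\bar v .$$

**Theorem 2.** *The power of Algorithm 1 has the following properties.*

1. *For every $W>0$,*
$$V_n\ \ge\ \bar v-G(\Gamma>W)-3\sqrt{\frac{W\,H(2n)}{\alpha n}}. \tag{4}$$
2. *$V_n\le\int\min\{1,\alpha n/\Gamma\}\,dG$.*
3. *If $\Theta$ has $M$ elements, then $V_n\ge\bar v-\sqrt{M/n}$.*
4. *Suppose that the null family, possibly after adding the zero function, is indexed by a compact metric space on which $\theta\mapsto f_\theta(y)$ is upper semicontinuous for every $y$. Then $V_n\to\bar v$.*

*Proof.* See Section A.2.

Parts 1 and 2 show that, when the entropy grows slowly, $\Gamma/\alpha$ is the scale at which the test becomes useful. Part 3 gives power at least $\bar v-\epsilon$ with $n=\lceil M/\epsilon^2\rceil$, and hence with $O(M^2/\epsilon^2)$ calls, whatever the level. In part 4, the zero function serves as a point at infinity for an unbounded parameter space.

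Part 1 is explicit for exponential families. Suppose that

$$f_\theta(y)=h(y)\exp\{\zeta(\theta)^\top S(y)-A(\theta)\},\qquad S(y)\in\mathbb R^d. \tag{5}$$

The sets in $\mathcal C$ are contained in $\{h>0\}$, and there they are half-spaces in the variable $(S,\ln(h/g))\in\mathbb R^{d+1}$. These half-spaces have Vapnik–Chervonenkis dimension $d+2$. By the lemma of Sauer (1972), they cut out at most $(m+1)^{d+2}$ subsets of $m$ points. Substituting $H(2n)\le(d+2)\ln(2n+1)$ in (4) gives the following.

**Corollary 1.** *Assume (5), with $\Theta$ arbitrary. If $G(\Gamma>W)\le\epsilon/2$ and*

$$\frac{n}{\ln(2n+1)}\ \ge\ \frac{36\,(d+2)\,W}{\alpha\epsilon^2},$$

*then Algorithm 1 has level $\alpha$ on all of $\Theta$ and power at least $\bar v-\epsilon$.*

### 3.3 The Cost of a Single Decision

Algorithm 1 solves for $n$ rejection probabilities and uses one of them. It is natural to hope for a much cheaper procedure that examines only the nulls relevant to the observed data, then the nulls that interact with those, and so on. The next theorem limits what any such idea can achieve.

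**Theorem 3.** *Let $0<\epsilon<1/12$. There is $M_0(\epsilon)$ such that the following holds for all $M\ge M_0(\epsilon)$ and $\alpha\in(0,1/2]$. Consider the problems with a finite sample space, $M$ null distributions and $\Gamma\le\alpha M$. Suppose that a black-box procedure has size at most $\alpha(1+\epsilon)$ and power at least $\bar v-\epsilon$ in each of them. Then in at least one of them, its expected number of calls under the alternative exceeds*

$$M^{\,2-24\epsilon}.$$

*Proof.* See Section A.3.

Together with part 3 of Theorem 2, this identifies the exponent of $M$. For $\alpha\le 1/2$, a worst-case bound of the form $C(\alpha,\epsilon)M^{c}$, valid for all $\epsilon$, is achievable if and only if $c\ge2$.

The theorem also bounds the number of draws. A procedure that makes $n$ draws, and evaluates densities only at those draws and at the data, needs at most $(n+1)(M+2)$ calls. It must therefore take $n$ at least of order $M^{1-24\epsilon}$. Since $H(2n)\le\ln\{M(2n+1)\}$ for a finite null, it follows that the dependence on $W/\alpha$ in (4) cannot be replaced by a smaller power for all $\epsilon$. This remains true if the procedure samples adaptively from the nulls.

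The hard problems arrange the sample space in about $1/(6\epsilon)$ layers. The alternative favors certain points at one end. A rare set of nulls passes this preference from each layer to the next, so a nearly optimal test must follow it at the other end. The remaining nulls are decoys. Near the data, rare nulls and decoys look alike, and the search costs multiply across layers.

### 3.4 Remarks on Confidence Regions

Suppose that each value $\gamma$ of a scalar parameter of interest defines its own null family, while $G$ is common to all of them. One set of draws, one position $I$ and one uniform variable $U$ can then serve every $\gamma$. By Theorem 1, the set of $\gamma$ whose solution satisfies $x_I\le U$ has coverage at least $1-\alpha$ at every value of the nuisance parameter. Given joint measurability, Fubini's theorem shows that its expected length under $G$ is $\int(1-V_n(\gamma))\,d\gamma$.

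## 4 Illustrative Example

Aradillas Fernández et al. (2025) illustrate their routine with $Y\sim\mathcal N(\theta,1)$, the alternative $\theta=2$ and $\alpha=0.1$. Their null is a grid of 200 points in $[-5,0]$. For $\epsilon=0.1$ they run 171,666 iterations, each of which evaluates a test at 200 simulated points. On that grid, part 3 of Theorem 2 guarantees level $\alpha$ and a power loss of at most $0.1$ with $n=20{,}000$ points in total.

*The whole half-line:* Now take $\Theta=(-\infty,0]$. The optimal test $\varphi^*$ rejects for $y\ge z_{0.9}\approx1.2816$, and on that region $r_\theta(y)\le r_0(y)=e^{2-2y}<0.57$. The variable

$$U=\frac1{\alpha n}\sum_i\varphi^*(Z_i)\,r_0(Z_i)$$

has mean 1 and variance at most $5.7/n$. The vector $x_i=\varphi^*(Z_i)/\max\{1,U\}$ is feasible in (3), so

$$\bar v-V_n\le\mathbb E(U-1)_+=\tfrac12\mathbb E|U-1|\le 1.2/\sqrt n .$$

The loss is at most $0.1$ with 144 points and at most $0.01$ with 14,400 points. The form of $\varphi^*$ enters only this calculation. The algorithm does not use it.

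*An arbitrary null set:* Let $Y\sim\mathcal N(\theta,I_d)$, and let $\Theta$ be any nonempty subset of $\mathbb R^d$. Gaussian weights on the alternatives give $G=\mathcal N(\mu,I_d+\Omega)$. Under $G$,

$$\Gamma\le(2\pi)^{-d/2}/g(Y)=\det(I_d+\Omega)^{1/2}e^{X/2},\qquad X\sim\chi^2_d .$$

Because $\mathbb Ee^{X/4}=2^{d/2}$, Markov's inequality shows that Corollary 1 applies with

$$W=2^{d+2}\det(I_d+\Omega)^{1/2}\epsilon^{-2}.$$

Up to a logarithm, a number of draws of order $d\,2^d\det(I_d+\Omega)^{1/2}/(\alpha\epsilon^4)$ suffices. This bound does not depend on the shape of $\Theta$, and its power of $\epsilon$ does not depend on $d$.

## 5 Exactly Unbiased Tests

Aradillas Fernández et al. (2025, Section 5) note that their guarantees would extend to unbiasedness constraints if the Lagrange multipliers were known to satisfy a suitable bound. Our construction needs no such bound.

Let $\mathcal U$ be a finite set of $\nu$-integrable functions, and consider the constraints

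$$\int(\varphi-\alpha)\,u\,d\nu\le0\qquad\text{for all }u\in\mathcal U. \tag{6}$$

The choice $u=f_\theta$ controls size at $\theta$. Adding $u=-f_\theta$ imposes similarity there. The choice $u=-g_i$ imposes unbiasedness against an alternative $g_i$. Let $\bar v_{\mathcal U}$ be the supremum of power subject to (6).

Choose a distribution $Q$ whose density $q$ is positive wherever $g$ or some $u\in\mathcal U$ is nonzero. Run Algorithm 1 with $q$ and $Q$ in steps 1 and 2, and replace (3) by

$$\max_{x\in[0,1]^n}\ \frac1n\sum_i x_i\frac{g(Z_i)}{q(Z_i)}\qquad\text{s.t.}\qquad\sum_i(x_i-\alpha)\frac{u(Z_i)}{q(Z_i)}\le0\quad\text{for all }u\in\mathcal U. \tag{7}$$

This program is always feasible, since $x_i\equiv\alpha$ satisfies its constraints.

**Proposition 1.** *The resulting test satisfies (6) for every $n$, and its power converges to $\bar v_{\mathcal U}$ as $n\to\infty$.*

*Proof.* See Section A.4.

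No constraint qualification is assumed. We do not claim a rate that is uniform over problems.

## 6 Conclusion

Placing the observation among the simulation draws turns the sample linear program into a test of level $\alpha$, whether the null is finite or infinite. The test approaches the best attainable power for finite nulls, for exponential families with finite maximized likelihood, and for compact upper semicontinuous families. For $M$ nulls it uses $O(M^2/\epsilon^2)$ calls, and for $\alpha\le1/2$ no black-box procedure achieves a smaller exponent of $M$ for all $\epsilon$.

For a fixed $\epsilon$, we have not determined where the best exponent lies between $2-24\epsilon$ and $2$. The lower bound also leaves room for faster methods that exploit the structure of a particular model.

## A Proofs of Main Results

We write $P_n$ for the empirical measure of $Z_1,\dots,Z_n$.

### A.1 Proof of Theorem 1

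The test $\varphi_n$ vanishes where $g=0$. Where $g(y)>0$,

$$\varphi_n(y)=\frac1n\sum_{i=1}^n\mathbb E\,x_i(Z_1,\dots,Z_{i-1},y,Z_{i+1},\dots,Z_n).$$

Let all $n$ coordinates of $Z$ be i.i.d. from $G$. Tonelli's theorem and feasibility give

$$\int\varphi_nf_\theta\,d\nu=\int\varphi_nr_\theta\,dG=\mathbb E\Big[\frac1n\sum_{i}x_i(Z)\,r_\theta(Z_i)\Big]\le\alpha .$$

The same identity with $1$ in place of $r_\theta$ gives the power. ∎

### A.2 Proof of Theorem 2

**Proof of Part 1.** Fix a level-$\alpha$ test $\varphi$ and $\delta\in(0,1]$. Put $\psi=\varphi\mathbf 1\{\Gamma\le W\}$ and

$$\Delta_s=\sup_{C\in\mathcal C}\ \big(P_n-(1+\delta)G\big)\big(C\cap\{\psi>s\}\big)\ge0,\qquad\Delta=\int_0^1\Delta_s\,ds .$$

We have $\psi r_\theta=\int_0^1\int_0^W\mathbf 1\{\psi>s\}\mathbf 1\{r_\theta>t\}\,dt\,ds$. Therefore

$$P_n(\psi r_\theta)\le(1+\delta)\alpha+W\Delta$$

for all $\theta\in\Theta_0$, and by taking limits for all $\theta\in\Theta$. The vector $x_i=\psi(Z_i)/(1+\delta+W\Delta/\alpha)$ is thus feasible. Since $P_n\psi\le1$,

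$$V_n\ge\int\psi\,dG-\delta-\frac W\alpha\,\mathbb E\Delta. \tag{8}$$

We bound $\mathbb E\Delta_s$ by the standard symmetrization argument for relative deviations. Let $Z'$ be an independent copy of $Z$. Let $a_i$ and $a_i'$ be the indicators of $C\cap\{\psi>s\}$ at $Z_i$ and $Z_i'$. Note that

$$a_i-(1+\delta)a_i'=(1+\tfrac\delta2)(a_i-a_i')-\tfrac\delta2(a_i+a_i').$$

Apply Jensen's inequality, and swap $Z_i$ with $Z_i'$ according to independent uniform signs $\varepsilon_i$. This gives $n\,\mathbb E\Delta_s\le\mathbb E\sup_C X_C$, where

$$X_C=\sum_i\Big[(1+\tfrac\delta2)\,\varepsilon_i(a_i-a_i')-\tfrac\delta2(a_i+a_i')\Big].$$

Take $\lambda=\delta/(1+\delta/2)^2$. The inequalities $\cosh u\le e^{u^2/2}$ and $(a_i-a_i')^2\le a_i+a_i'$ imply $\mathbb E[e^{\lambda X_C}\mid Z,Z']\le1$.

Given $(Z,Z')$, the variable $X_C$ depends on $C$ only through its trace on the $2n$ points. By Jensen's inequality, $\lambda\,\mathbb E[\sup_CX_C\mid Z,Z']$ is at most the logarithm of the number of traces. Hence

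$$\mathbb E\Delta\le\frac{H(2n)}{\lambda n}\le\frac{9H(2n)}{4\delta n}.$$

Let $b=\sqrt{WH(2n)/(\alpha n)}$. If $0<b\le2/3$, take $\delta=3b/2$ in (8) to get

$$V_n\ge\int\varphi\,dG-G(\Gamma>W)-3b .$$

If $b=0$, let $\delta\to0$. If $b>2/3$, the inequality is trivial. Taking the supremum over $\varphi$ proves (4).

**Proof of Part 2.** A feasible $x$ satisfies $x_ir_\theta(Z_i)\le\alpha n$ for every $\theta$. So $x_i\le\min\{1,\alpha n/\Gamma(Z_i)\}$, and the claim follows by taking expectations.

**Proof of Part 3.** For $\kappa\in\mathbb R^M_+$, let $h(\kappa,z)=(1-\sum_m\kappa_mr_m(z))_+\in[0,1]$. Define

$$\Psi(\kappa)=\alpha\|\kappa\|_1+\int h(\kappa,z)\,dG(z),\qquad\hat\Psi(\kappa)=\alpha\|\kappa\|_1+P_nh(\kappa,\cdot).$$

Every level-$\alpha$ test satisfies

$$\int\varphi\,dG\le\alpha\|\kappa\|_1+\int\varphi\Big(1-\sum_m\kappa_mr_m\Big)dG\le\Psi(\kappa),$$

so $\Psi\ge\bar v$. Finite linear programming duality gives $\min\hat\Psi=\hat v(Z)$.

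Fix $\beta>0$. Given $Z$, draw $K$ from the density on $\mathbb R^M_+$ proportional to $e^{-\beta\hat\Psi}$. We combine a bound of Kalai and Vempala (2006) with a version of the identity in Aminian et al. (2021), and prove both.

*Step 1.* Let $\hat\kappa$ minimize $\hat\Psi$, and put

$$J(\beta)=\int_{\mathbb R^M_+}e^{-\beta(\hat\Psi(\kappa)-\hat v)}\,d\kappa<\infty .$$

For $t\in(0,1)$, the map $\kappa\mapsto\hat\kappa+t(\kappa-\hat\kappa)$ sends the orthant into itself with Jacobian $t^M$. By convexity, it multiplies $\hat\Psi-\hat v$ by at most $t$. Thus $J(\beta/t)\ge t^MJ(\beta)$, which says that $\beta^MJ(\beta)$ is nondecreasing. Differentiating its logarithm yields

$$\mathbb E[\hat\Psi(K)\mid Z]\le\hat v(Z)+M/\beta. \tag{9}$$

*Step 2.* Condition on $Z_2,\dots,Z_n$. Let $P$ be the joint law of $(K,Z_1)$, let $P'$ be the product of its marginals, and set $\gamma=\int h\,dP'-\int h\,dP$. There are bounded functions $c_1,c_2$ such that

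$$\ln\frac{dP}{dP'}(\kappa,z)=-\frac\beta n\,h(\kappa,z)+c_1(\kappa)+c_2(z).$$

Because $P$ and $P'$ have the same marginals,

$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\beta\gamma/n .$$

By Pinsker's inequality and $0\le h\le1$, each divergence is at least $2\gamma^2$. Hence $\gamma\le\beta/(4n)$. The same argument applies to every $Z_i$, so

$$\mathbb E\Psi(K)-\mathbb E\hat\Psi(K)\le\beta/(4n). \tag{10}$$

Inequalities (9) and (10) give $\bar v\le V_n+M/\beta+\beta/(4n)$. Take $\beta=2\sqrt{Mn}$.

**Proof of Part 4.** We use the covering argument of Wald (1949). Compactness and upper semicontinuity make $\Gamma$ finite. Define $\psi$ as in part 1, and fix $\delta>0$.

As an open ball $O$ shrinks to its center $\theta$, the functions $\psi\sup_{\theta'\in O\cap\Theta_0}r_{\theta'}$ decrease to a limit that is at most $\psi r_\theta$. Here an empty supremum is zero. These functions are bounded by $W$, so for a small enough ball the $G$-integral is at most $\alpha+\delta$.

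Finitely many such balls cover the index space. By the law of large numbers, $\sup_\theta P_n(\psi r_\theta)\le\alpha+2\delta$ with probability tending to one. On this event, $x_i=\alpha\psi(Z_i)/(\alpha+2\delta)$ is feasible. Therefore

$$\liminf_n V_n\ge\frac{\alpha}{\alpha+2\delta}\int_{\{\Gamma\le W\}}\varphi\,dG .$$

Let $\delta\to0$ and $W\to\infty$, and take the supremum over $\varphi$. ∎

### A.3 Proof of Theorem 3

Suppose that the theorem fails for some $\epsilon$. Then, for arbitrarily large $M$, there are $\alpha\le1/2$ and a procedure that meets the size and power requirements with at most $M^{2-24\epsilon}$ expected calls in every problem of the class. All limits below are along this sequence, and none of the error bounds depends on $\alpha$.

Let $L$ be the largest integer strictly below $1/(6\epsilon)$, and let $k=L-1$. Then

$$L\ge2,\qquad 3L\epsilon<\frac12,\qquad\frac2L\le\frac{12\epsilon}{1-6\epsilon}<24\epsilon .$$

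For an integer $N$, put

$$D=\lceil(\ln N)^2\rceil,\qquad\rho=N^{-1/k},\qquad B=\lceil N\ln(N)/\rho\rceil .$$

Choose $N$ to be the largest multiple of 4 with $2LB\le M$. Then $M=N^{L/k+o(1)}$. Since $(2-24\epsilon)L/k<2$, we can fix $\eta\in(0,1)$ such that

$$T\equiv\lfloor N^{2-\eta}\rfloor\qquad\text{satisfies}\qquad M^{2-24\epsilon}=o(T).$$

#### Step 1: A random testing problem

A *cell* is a pair $c=(j,i)$, where $j\in\{0,\dots,L\}$ is its *height* and $i\in\{1,\dots,D\}$. A *vertex* is a pair $v=(c,a)$, where $a\in\{1,\dots,N\}$ is its *address*.

For each $j=1,\dots,L$ there are $B$ *edges* in *layer* $j$. Such an edge $e$ contains one vertex $v(e,c)$ in each of the $2D$ cells of heights $j-1$ and $j$. Draw the following variables independently.

- The address of each $v(e,c)$ is uniform on $\{1,\dots,N\}$.
- Each edge is *special* with probability $\rho$, and is a *decoy* otherwise. Let $\Sigma$ be the set of special edges.
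- Each vertex below height $L$ has a uniform sign $\sigma_v\in\{\pm1\}$. At height $L$, set $\sigma_v=1$.
- The signs $\tau_e$ and $\beta_{e,c}$ are uniform.

Define the *bits* of an edge by

$$b(e,c)=\begin{cases}\tau_e\,\sigma_{v(e,c)}&\text{if }e\in\Sigma,\\ \beta_{e,c}&\text{otherwise.}\end{cases}$$

The base sample space $\mathcal Y_0$ consists of the pairs $(v,z)$ with $z\in\{\pm1\}$, and one more point $*$.

Each edge $e$ and sign $s$ define a null distribution $F_{e,s}$. It puts mass $\alpha/D$ on each of the $2D$ points $(v(e,c),\,s\,b(e,c))$, and mass $1-2\alpha$ on $*$. The other $M-2LB$ nulls are point masses at $*$.

The alternative $G$ picks a uniform $j\in\{1,\dots,L\}$ and then a uniform vertex of height $j-1$ or $j$. It sets $z=1$ if the vertex has height $L$, and picks $z$ uniformly otherwise. Thus $G$ is nonrandom, and it gives mass $1/(2L)$ to each of the heights $0$ and $L$. Its positive masses are at least $1/(4LDN)$, so $\Gamma\le4\alpha LN\le\alpha M$.

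Finally, we hide the names of the points. Let $R=N^5$, and let $\mathcal Y$ be a set of $R|\mathcal Y_0|$ *labels*. Choose independently a uniformly random map $\pi:\mathcal Y\to\mathcal Y_0$ with all fibers of size $R$. Spread the mass of each point evenly over its fiber. The procedure faces the resulting problem on $\mathcal Y$, with $\nu$ the counting measure. This changes neither $\bar v$ nor the bound on $\Gamma$. Averaging the procedure's rejection probability over fibers gives a test on $\mathcal Y_0$ with the same size and power.

#### Step 2: A nearly optimal test must track the hidden signs

For a test $\varphi$ on $\mathcal Y_0$, let $\bar\varphi_j$ be the average of $\varphi(v,z)$ over all points of height $j$. Let $\xi_j$ be the average of $\varphi(v,z)\,z\,\sigma_v$ over the same points.

**Lemma 1.** *With probability $1-o(1)$, every test with size at most $\alpha(1+\epsilon)$ and power at least $\bar v-\epsilon$ satisfies*

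$$(-1)^L\xi_0\ge\tfrac12-3L\epsilon-o(1).$$

*Proof.* We first bound $\bar v$ from below. Define $\varphi^\circ(*)=0$ and, at height $j$,

$$\varphi^\circ(v,z)=\tfrac12\big(1+(-1)^{L-j}z\sigma_v\big).$$

Its power is $\frac12+\frac1{4L}$.

If $e$ is special, then $z\sigma_v=s\tau_e$ at all $2D$ points of $F_{e,s}$ other than $*$. So $\varphi^\circ$ rejects exactly half of them. If $e$ is a decoy, the $2D$ values of $\varphi^\circ$ are independent fair bits. Put $\delta=(\ln N)^{-1/4}$. By Hoeffding's inequality, their average exceeds $\frac12+\delta$ with probability at most $e^{-4D\delta^2}=o(1/M)$. With probability $1-o(1)$, the test $\varphi^\circ/(1+2\delta)$ therefore has level $\alpha$, and

$$\bar v\ge\tfrac12+\tfrac1{4L}-o(1). \tag{11}$$

Now let $\varphi$ have size at most $\alpha(1+\epsilon)$. Fix a layer $j$ and $\omega\in\{\pm1\}$. For a vertex $v$ of height $j-1$ or $j$, let $n_v$ be the number of special edges of layer $j$ that contain it. Adding the size constraints of the nulls $F_{e,\omega\tau_e}$ over these edges gives

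$$\sum_vn_v\Big(\varphi(v,\omega\sigma_v)-\frac{1+\epsilon}2\Big)\le0 .$$

Each $n_v$ is binomial with mean $\mu=\rho B/N\ge\ln N$. Let $\Delta_j$ be the average of $|n_v/\mu-1|$ over these vertices, so that $\mathbb E\Delta_j\le\mu^{-1/2}$. The average of $\varphi(v,\omega\sigma_v)$ over vertices of height $j$ is $\bar\varphi_j+\omega\xi_j$. Using both values of $\omega$, we obtain

$$\frac{\bar\varphi_{j-1}+\bar\varphi_j}2+\frac{|\xi_{j-1}+\xi_j|}2\le\frac{1+\epsilon}2+\Delta_j. \tag{12}$$

The power of $\varphi$ is

$$\frac1L\sum_{j=1}^L\frac{\bar\varphi_{j-1}+\bar\varphi_j}2+\frac{\xi_L}{2L}.$$

An alternating telescoping sum shows that $\sum_j|\xi_{j-1}+\xi_j|\ge\xi_L-(-1)^L\xi_0$. By (12), the power is at most

$$\frac{1+\epsilon}2+\frac{(-1)^L\xi_0}{2L}+\frac1L\sum_j\Delta_j .$$

The last term does not depend on $\varphi$ and tends to zero in probability. Comparing this bound with $\bar v-\epsilon$ and using (11) proves the lemma. ∎

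Give the procedure an observation drawn from $G$ conditional on height 0. Its image $(v_0,z_0)$ under $\pi$ is uniform over the points of height 0. For the test induced by the procedure, $\mathbb E\xi_0=\mathbb E[\mathbf 1\{\text{reject}\}z_0\sigma_{v_0}]$. Since $|\xi_0|\le1$, Lemma 1 implies

$$\liminf\ \big|\mathbb E[\mathbf 1\{\text{reject}\}\,z_0\,\sigma_{v_0}]\big|\ \ge\ \tfrac12-3L\epsilon>0. \tag{13}$$

We will show that this expectation tends to zero. The expected number of calls is now at most $2LM^{2-24\epsilon}=o(T)$. Stopping the procedure after $T$ calls therefore changes the expectation by $o(1)$. By adding idle calls, we may assume that it makes exactly $T$ of them.

#### Step 3: What the calls reveal

Reveal $\pi$ only on the labels that have appeared so far. There are at most $T+1$ of these.

A draw repeats an earlier label with probability at most $(T+1)/R$. Otherwise its label is uniform among the unused ones, whatever its image. If the procedure names an unused label, the image of that label is within $(T+1)/R$ of uniform on $\mathcal Y_0$ in total variation.

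At a total cost of $(T+1)^2/R=o(1)$, we may thus assume two things. Every draw carries a new, uninformative label. Every unused label named by the procedure stands for an independent uniform point of $\mathcal Y_0$.

We next attach each labeled point other than $*$ to an *object*. A point drawn from $F_{e,s}$ is attached to the edge $e$. Every other point is an object by itself, called *free*. The free objects are the observation, the draws from $G$ and the named labels. Each has one address, which is an independent uniform variable. An object *holds* the vertices given by its cells and addresses.

Call the following randomness the *coins*:

- the procedure's internal randomness and the labels;
- the randomness that decides whether a new point is $*$ and, if not, selects its cell;
- the randomness that selects the signs $z$ of free objects.

The coins are independent of all addresses and of $(\Sigma,\sigma,\tau,\beta)$.

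Suppose that $f_{e,s}$ is evaluated at a point that lies in a cell $c$ of $e$ and is attached to a different object. We call this a *comparison* between the two objects. It is a *match* if their addresses in $c$ agree.

Each object is *closed* or *open*. Initially only the observation is open. After a match, both objects are open. A closed object is also opened as soon as it has taken part in $N/4$ comparisons. The bits $b(e,c)$ at height $L$ are *revealed* from the start. The other bits of an edge are revealed when it is opened.

The coins, the outcomes of the comparisons and the revealed bits determine every answer:

- A comparison that is not a match returns zero.
- After a match, the answer depends on two signs, each known from the coins or the revealed bits.
- At a point drawn from $F_{e,s'}$, the value of $f_{e,s}$ depends only on whether $s=s'$.
- The value of $g$ depends on the cell and, at height $L$, on a sign that is already known.
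- All other evaluations depend only on the cell, or on whether the point is $*$.

They therefore determine the whole run. Note also that the bits at height $L$ do not depend on any address, because $\sigma_v=1$ there.

Let $O_t$ be the set of objects opened by call $t$. It has at most two elements. An address of an object in $O_t$ is *inherited* if call $t$ matched it with an object that was already open. All other addresses of objects in $O_t$ are *fresh*.

**Lemma 2.**

*(i) $\mathbb E\sum_{t=1}^T|O_t|\le12T/N$.*

*(ii) Condition on the comparisons and their outcomes through call $t$, and select a fresh address of an object in $O_t$. Condition also on the coins, on $(\Sigma,\sigma,\tau,\beta)$, and on all other addresses except one that call $t$ matched with the selected address. Then the selected address is uniform on a set of at least $N/2$ values.*

*Proof.* Fix the record of comparisons and outcomes before call $t$. Fix also the coins, $(\Sigma,\sigma,\tau,\beta)$ and the addresses of the open objects. This determines the revealed bits and the next call.

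An assignment of addresses to the closed objects reproduces the record exactly when it agrees with the recorded outcomes. All recorded outcomes that involve a closed object are inequalities, and each closed object is involved in fewer than $N/4$ of them. The closed addresses are thus uniformly distributed subject to these inequalities.

In particular, given all the other addresses, a closed address is uniform on at least $3N/4$ values. A comparison involving a closed object is therefore a match with probability at most $2/N$. Matches open at most $4T/N$ objects in expectation. At most $2T/(N/4)=8T/N$ objects reach $N/4$ comparisons. This proves (i).

For (ii), condition further on the outcome of call $t$. A fresh address that was not matched is subject to at most $N/4$ inequalities. Two fresh addresses that were matched with each other share a value that is subject to at most $N/2$ inequalities. ∎

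#### Step 4: Special edges near the observation are opened in order

The *depth* of a special edge $e$ is the smallest $\ell$ for which there are special edges $e_1,\dots,e_\ell=e$ such that $v_0\in e_1$ and consecutive edges intersect. An edge of depth $\ell$ contains no vertex above height $\ell$.

Let $\mathcal B$ be the hypergraph formed by $v_0$ and the special edges of depth at most $L$. Let $V(\mathcal B)$ be its vertex set. For a set $O$ of objects, define $\mathcal B^{-O}$ in the same way after deleting the edges in $O$. Then $V(\mathcal B^{-O})\subseteq V(\mathcal B)$. We call a hypergraph a *tree* if its vertex–edge incidence graph is a tree.

**Lemma 3.** *With probability $1-o(1)$, both of the following hold:*

*(a) $\mathcal B$ is a tree;*

*(b) for every $t\ge1$, no fresh address of an object in $O_t$ gives a vertex of $V(\mathcal B^{-O_t})$.*

*Proof.* A path is extended by choosing one of at most $2D$ vertices and one of at most $2B$ edges. The new edge is special and contains that vertex with probability $\rho/N$. So the expected number of special paths of $\ell$ distinct edges starting at $v_0$ is at most $(4D\rho B/N)^\ell$. Since $L$ is fixed, $\mathbb E|V(\mathcal B)|\le(\ln N)^{O(1)}$. Hence $|V(\mathcal B)|\le N^{\eta/2}$ with probability $1-o(1)$.

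Suppose that $\mathcal B$ is not a tree. Take a breadth-first spanning tree of its incidence graph, and an incidence outside the spanning tree. The tree paths from $v_0$ to the two ends of this incidence contain $\ell\le2L$ distinct special edges. They satisfy $\ell+1$ independent equalities between addresses: one attaches each edge, and one more comes from the extra incidence. The expected number of such configurations is at most

$$\sum_{\ell\le2L}(\rho LB)^\ell\,(\ln N)^{O(1)}\,N^{-\ell-1}=(\ln N)^{O(1)}/N .$$

This proves (a).

The set $V(\mathcal B^{-O_t})$ is fixed under the conditioning in Lemma 2(ii). When it has at most $N^{\eta/2}$ elements, a given fresh address lands in it with conditional probability at most $2N^{\eta/2}/N$. Each object has at most $2D$ addresses. By Lemma 2(i), the probability that (b) fails while $|V(\mathcal B)|\le N^{\eta/2}$ is at most

$$2D\cdot\frac{12T}N\cdot\frac{2N^{\eta/2}}N\le48DN^{-\eta/2}=o(1).\qquad∎$$

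Assume (a) and (b), and root $\mathcal B$ at $v_0$. The *link* of an edge is its vertex nearest to $v_0$. The *parent* of a vertex $u\ne v_0$ is the last edge on the path from $v_0$ to $u$. Two facts follow.

*Fact 1: If $O_t$ contains an edge of $\mathcal B$, then it consists of that edge alone, and the edge's address at its link is inherited.*

To see this, choose an edge $e\in O_t\cap\mathcal B$ of smallest depth. Its link belongs to $V(\mathcal B^{-O_t})$, so by (b) that address is inherited. The other object in comparison $t$ was therefore already open, and $O_t=\{e\}$.

*Fact 2: The first open object to hold a vertex $u\ne v_0$ of $\mathcal B$ is the parent of $u$.*

Suppose that call $t$ is the first after which an open object holds $u$. The corresponding address is fresh, so (b) gives $u\notin V(\mathcal B^{-O_t})$. Hence $O_t$ contains an edge on the path from $v_0$ to $u$. By Fact 1, it consists of that edge alone. That edge holds $u$, so it is the parent of $u$.

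For any edge that is opened with an inherited address at a vertex $u$, define its *predecessor* to be the first open object that held $u$, with ties broken by a fixed rule. A predecessor is always opened strictly earlier. Say that an edge has *generation* $\ell$ if its $\ell$-th iterated predecessor is the observation and the intermediate ones are edges.

Facts 1 and 2 show that, under (a) and (b), an open edge of $\mathcal B$ with depth $\ell$ has generation $\ell$. They also show that it was opened strictly after all the other edges on its path to $v_0$.

#### Step 5: The procedure cannot tell which path is special

Let $\mathcal K_t$ be the connected component of $v_0$ in the hypergraph of special edges that are open after call $t$. Let $\mathcal I_t$ be the $\sigma$-algebra generated by the coins, all addresses, and the bits revealed through call $t$. The open objects, their predecessors and their generations are $\mathcal I_t$-measurable.

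Given the coins and addresses, the choice of the next bits to reveal depends only on bits already revealed. The conditional law of $(\Sigma,\sigma)$ given $\mathcal I_t$ is therefore proportional to the prior times the likelihood of the revealed bits.

The bits of an open decoy have likelihood $2^{-2D}$. Those of an open special edge have likelihood $\frac12$ if $b(e,c)\sigma_{v(e,c)}$ is constant in $c$, and zero otherwise. A closed edge has revealed bits only if it lies in layer $L$, and their likelihood does not involve $\sigma$. Hence

$$\Pr(\Sigma,\sigma\mid\mathcal I_t)\ \propto\ \Pr(\Sigma)\Pr(\sigma)\,w(\Sigma)\prod_{e\in\Sigma\text{ open}}2^{2D-1}\,\mathbf 1\{b(e,c)\sigma_{v(e,c)}\text{ is constant in }c\}, \tag{14}$$

where $w(\Sigma)$ depends only on the special edges of layer $L$. This has the form of the random-cluster coupling of Edwards and Sokal (1988).

The average over $\sigma$ of the product in (14) factors over the connected components of open special edges. A component that is a tree with no vertex of height $L$ contributes the factor 1. Indeed, a leaf edge has at least $2D-1$ vertices that belong to no other edge of the component. Averaging its term over $2D-1$ of these signs gives 1, and we can remove the edge and repeat.

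**Lemma 4.** *The probability that $\mathcal K_T$ contains a vertex of height $L$ is $o(1)$.*

*Proof.* For a call $t$ and an edge $e$, let $A_{t,e}$ be the event that all of the following hold:

1. $e\in O_t$ and $e$ has generation $k$;
2. $e$ and its first $k-1$ iterated predecessors are special;
3. $\mathcal K_t$ is a tree with no vertex of height $L$.

Suppose that (a) and (b) of Lemma 3 hold and that $\mathcal K_T$ reaches height $L$. Along a path of open special edges from $v_0$ to that height, the depth starts at 1, rises by at most 1 at each step, and ends at $L$ or more. So some edge of depth $k=L-1$ is opened.

Let $e$ be the first such edge, and let $t$ be the call that opens it. By Step 4, $e$ has generation $k$, and its predecessor edges belong to $\mathcal B$. Also by Step 4, no edge of depth $k+1$ is open yet. Thus $\mathcal K_t$ is a subtree of $\mathcal B$ whose edges have depth at most $k$, and $A_{t,e}$ occurs.

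It remains to bound the probability of the union of these events. Condition on $\mathcal I_t$. This decides whether requirement 1 holds. If it does, it also fixes the set $P$ of $k$ edges in requirement 2.

On the sets $\Sigma$ that satisfy requirements 2 and 3, the map $\Sigma\mapsto\Sigma\setminus P$ is injective. The edges of $P$ lie in $\mathcal K_t$. Deleting them splits $\mathcal K_t$ into trees with no vertex of height $L$, and leaves all other components unchanged. It also leaves $w(\Sigma)$ unchanged, because no edge of $P$ lies in layer $L$. After averaging (14) over $\sigma$, the only change is therefore in the prior weight, which is multiplied by $((1-\rho)/\rho)^k$.

The images have total conditional probability at most 1. It follows that

$$\Pr(A_{t,e}\mid\mathcal I_t)\le\Big(\frac\rho{1-\rho}\Big)^k\mathbf 1\{e\in O_t\}.$$

Sum over $t$ and $e$, and use Lemma 2(i) together with $\rho^k=1/N$:

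$$\Pr\Big(\bigcup_{t,e}A_{t,e}\Big)\le\frac{12T}{N^2(1-\rho)^k}=O(N^{-\eta}).$$

Together with Lemma 3, this proves the claim. ∎

To finish, condition on $\mathcal I_T$ and $\Sigma$. This fixes the decision, $z_0$ and $\mathcal K_T$. If $\mathcal K_T$ has no vertex of height $L$, then reversing $\sigma_v$ on all of its vertices leaves (14) unchanged. In that case $\sigma_{v_0}$ has conditional mean zero. By Lemma 4,

$$\big|\mathbb E[\mathbf 1\{\text{reject}\}\,z_0\,\sigma_{v_0}]\big|\le\Pr(\mathcal K_T\text{ reaches height }L)=o(1).$$

This contradicts (13) and proves Theorem 3. ∎

### A.4 Proof of Proposition 1

Let $Z_1,\dots,Z_n$ be i.i.d. from $Q$. The calculation in Section A.1 gives

$$\int(\varphi_n-\alpha)\,u\,d\nu=\mathbb E\Big[\frac1n\sum_i(x_i(Z)-\alpha)\frac{u(Z_i)}{q(Z_i)}\Big]\le0 .$$

It also shows that the power is the expected value of the program (7). In particular, this expected value is at most $\bar v_{\mathcal U}$.

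Put $w=g/q$ and $\ell(t)=\max\{(1-\alpha)t,-\alpha t\}$. Let $\mathcal H$ be the convex cone generated by the functions $u/q$. By linear programming duality in the variables $x_i-\alpha$, the value of (7) is

$$\alpha P_nw+\min_{h\in\mathcal H}P_n\ell(w-h).$$

If $\varphi$ satisfies (6) and $h\in\mathcal H$, then

$$\int\varphi g\,d\nu\le\alpha+\int(\varphi-\alpha)(w-h)\,dQ\le\alpha+\int\ell(w-h)\,dQ .$$

Hence $\int\ell(w-h)\,dQ\ge\bar v_{\mathcal U}-\alpha$ for every $h\in\mathcal H$.

Let $\mathcal S$ be the finite-dimensional subspace of $L^1(Q)$ spanned by $w$ and $\mathcal H$. Its unit sphere is compact, and $\int\ell(s)\,dQ\ge\min\{\alpha,1-\alpha\}$ on that sphere. Since $\ell$ is Lipschitz, the strong law of large numbers for $P_n\ell(s)$ holds uniformly on the sphere. By positive homogeneity, almost surely,

$$P_n\ell(s)\ge(1-o(1))\int\ell(s)\,dQ\qquad\text{uniformly over }s\in\mathcal S .$$

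The lower limit of the value of (7) is therefore at least $\bar v_{\mathcal U}$ almost surely. The values are nonnegative, so Fatou's lemma completes the proof. ∎
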